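# THE NUMBER OF BLOCK TERMS OF A GENERIC TENSOR: EXISTENCE AND UNIQUENESS IN LARGE FORMATS OF BOUNDED SIDE RATIO

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how many rank-$(L,M,N)$ terms are needed to decompose a generic $I\times J\times K$ tensor. We assume that $I,J,K$ are within a factor $\kappa$ of one another and that $L,M,N\le\varepsilon\min(I,J,K)$, where $\varepsilon>0$ depends only on $\kappa$. Within this range the blocks may have any shape, and they may grow linearly with the tensor. Let $d$ be the number of free parameters of one term. We prove that a generic complex tensor needs exactly $\lceil IJK/d\rceil$ terms. Over the reals, this is the smallest number that suffices with positive probability. Under the same assumptions, and for every shape except $(2,2,2)$, a sum of $R\le\lfloor IJK/d\rfloor-1$ generic terms has an essentially unique decomposition. This bound is within one term of optimal.

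**Key words.** multilinear algebra, block term decomposition, generic rank, typical rank, uniqueness, secant variety

**AMS subject classifications.** 15A69, 14N07

## 1. Introduction.

Block term decompositions were introduced by De Lathauwer [7] as a common generalization of the Tucker decomposition and CANDECOMP/PARAFAC. They replace the rank of a tensor by a trade-off between the number of blocks and their size. Section 7 of [7] asks for this trade-off: given $I,J,K$, which block sizes and numbers of blocks yield a decomposition with probability one, or with positive probability?

A rank-$(L,M,N)$ term has
$$d=LMN+L(I-L)+M(J-M)+N(K-N)\tag{1.1}$$
free parameters, so at least $IJK/d$ terms are needed. We show that over $\mathbb C$ this count, rounded up, is exact whenever the sides of the tensor are comparable and the sides of the blocks are at most a small constant fraction of them. The result is uniform in the shape of the blocks. It covers rank-$(L,L,1)$ terms, small Tucker blocks, and blocks so large that nearly all parameters are in the cores. As a consequence we obtain the generic uniqueness threshold in the same range, to within one term, for every shape except $(2,2,2)$.

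The proof degenerates the Jacobian of the decomposition into $I$ matrix problems, one for each horizontal slice. A dimension count shows that each of them has the expected rank. The main difficulty is that their sizes have to be made equal to within one, since any imbalance would waste parameters. We achieve this by letting columns of different terms collide in a prescribed order.

In subsection 1.1 we fix the notation, and in subsection 1.2 we review earlier work. Section 2 states the results and section 3 collects some lemmas. The rank of the Jacobian is computed in section 4. Existence and uniqueness are deduced in section 5.

### 1.1. Notation and basic definitions.

**1.1.1. Notation.** We follow the conventions of [7]. The field $\mathbb K$ is $\mathbb R$ or $\mathbb C$. Vectors, matrices, and tensors are written $\mathbf a$, $\mathbf A$, and $\mathcal A$, and $\mathbf a_i$ is a column of $\mathbf A$. The outer product is $\circ$, and the Tucker products are $\bullet_1,\bullet_2,\bullet_3$. We put $[L]=\{0,\dots,L-1\}$ and $n=\min(I,J,K)$. A property is *generic* if it holds outside a proper algebraic subset of the parameter space.

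**1.1.2. Basic definitions.** A tensor is *rank-$(L,M,N)$* if its mode-1, mode-2, and mode-3 ranks are $L,M,N$. Such tensors exist only if each of these positive integers is at most the product of the other two. We assume this throughout.

DEFINITION 1.1 (see [7]). *A decomposition of $\mathcal T\in\mathbb K^{I\times J\times K}$ in $R$ rank-$(L,M,N)$ terms has the form*
$$\mathcal T=\sum_{r\in[R]}\mathcal D_r\bullet_1\mathbf A_r\bullet_2\mathbf B_r\bullet_3\mathbf C_r,\tag{1.2}$$
*where $\mathcal D_r\in\mathbb K^{L\times M\times N}$ is rank-$(L,M,N)$ and $\mathbf A_r\in\mathbb K^{I\times L}$, $\mathbf B_r\in\mathbb K^{J\times M}$, $\mathbf C_r\in\mathbb K^{K\times N}$ have full column rank.*

We write $\mathbf A=[\mathbf A_0\dots\mathbf A_{R-1}]$, and similarly $\mathbf B$ and $\mathbf C$. The polynomial map that sends arbitrary factor matrices and cores to the right-hand side of (1.2) is denoted by $\Phi_R$.

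DEFINITION 1.2. *The* generic block rank *is the smallest $R$ for which a generic tensor in $\mathbb C^{I\times J\times K}$ has a decomposition* (1.2).

DEFINITION 1.3. *Decomposition* (1.2) *is* essentially unique *if every expression of $\mathcal T$ as a sum of $R$ complex tensors, with mode ranks at most $L,M,N$, consists of the same terms up to order.*

In contrast to most of the Kruskal-type theorems of [7], no condition is imposed on the factor matrices of the alternative decomposition.

### 1.2. Earlier results.

For rank-1 terms the problem goes back to Strassen [15] and Lickteig [12]. The generic rank of $n\times n\times n$ tensors is $\lceil n^3/(3n-2)\rceil$ for $n\ne3$ [12]. Abo, Ottaviani, and Peterson [1] developed an inductive method and formulated a conjecture for all formats. Uniqueness close to the parameter count was obtained in [5].

For general blocks, the Kruskal-type conditions of [7] allow at most about $\frac12(I/L+J/M+K/N)$ terms. Yang [16] formulated the problem in terms of joins of subspace varieties. Among other cases, he treated factor matrices of full column rank and sums of two terms. Domanov and De Lathauwer [8] gave stronger uniqueness conditions for rank-$(1,L_r,L_r)$ terms. They also showed by a $2\times8\times7$ example that the parameter count alone does not guarantee uniqueness.

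The closest general result is due to Blomenhofer and Casarotti [4]. It implies that the Jacobian of $\Phi_R$ has the expected rank when $|R-IJK/d|\ge d$. This leaves about $2d$ values of $R$ undecided. In formats of bounded side ratio, the uncertainty exceeds $IJK/d$ itself once a block has a side larger than a constant times $\sqrt n$. Theorem 2.1 below leaves no value undecided and allows sides proportional to $n$.

Several of our tools have a history. Splitting a tensor space along one mode is the method of [15, 12, 1], and degenerations to coordinate subspaces underlie [9]. Our compressions are the shifts of Erdős, Ko, and Rado [10]. Moving conditions from one subproblem to another by a collision is an idea from polynomial interpolation [11, 2]. The dimension count in Lemma 3.4 is in the spirit of Schofield [14]. The passage from dimension to uniqueness is a theorem of Massarenti and Mella [13].

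## 2. The generic block rank.

THEOREM 2.1. *For every $\kappa\ge1$ there is an $\varepsilon=\varepsilon(\kappa)>0$ with the following property. Suppose that*
$$\max(I,J,K)\le\kappa n\quad\text{and}\quad\max(L,M,N)\le\varepsilon n.\tag{2.1}$$
*Then, for every $R\ge1$, the Jacobian of $\Phi_R$ generically has rank $\min(IJK,Rd)$.*

In geometric terms, all secant varieties of these subspace varieties have the expected dimension.

THEOREM 2.2 (existence). *Under condition* (2.1)*, the generic block rank is*
$$R_{\rm gen}=\left\lceil\frac{IJK}{LMN+L(I-L)+M(J-M)+N(K-N)}\right\rceil.$$
*The real tensors that have a real decomposition* (1.2) *form a set of positive measure if and only if $R\ge R_{\rm gen}$.*

THEOREM 2.3 (uniqueness). *Suppose that* (2.1) *holds and that the parameters in* (1.2) *are generic over $\mathbb K$. If $(L,M,N)\neq(2,2,2)$ and $R\le\lfloor IJK/d\rfloor-1$, then the decomposition is essentially unique. If $R\ge\lfloor IJK/d\rfloor+1$, then $\mathcal T$ has infinitely many decompositions.*

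The shape $(2,2,2)$ is a true exception over $\mathbb C$ [7, section 5.2].

*Example 1.* For $n\times n\times n$ tensors and rank-$(L,L,L)$ terms with $L\le\varepsilon(1)n$, we have
$$R_{\rm gen}=\left\lceil\frac{n^3}{L^3+3L(n-L)}\right\rceil.$$
This is about $n^2/(3L)$ for $L\ll\sqrt n$ and about $(n/L)^3$ for $L\gg\sqrt n$. Doubling the side of the blocks divides their number by two in the first range and by eight in the second.

*Example 2.* Neither assumption in (2.1) can simply be dropped. For $30\times30\times30$ tensors and rank-$(21,21,21)$ terms, the parameter count predicts three terms. A sum of three such terms, viewed as a trilinear form, vanishes on the product of the 9-dimensional annihilators of $\mathbf A_0$, $\mathbf B_1$, and $\mathbf C_2$. The tensors that vanish on some such product have codimension at least $9^3-3\cdot9\cdot21=162$. Hence three terms do not suffice. Further, a generic $n\times n\times n^2$ tensor needs $n^2$ rank-1 terms, which exceeds the parameter count for all $n\ge2$.

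*Remark 1.* For $LM\le K$, a generic rank-$(L,M,\cdot)$ term is a rank-$(L,M,LM)$ term. The theorems therefore also apply to the type-2 decomposition of [7], provided that (2.1) holds with $N=LM$.

## 3. Basic lemmas.

In sections 3 and 4 we work over $\mathbb C$. The columns of $\mathbf A,\mathbf B,\mathbf C$ are indexed by $\mathsf A=[R]\times[L]$, $\mathsf B=[R]\times[M]$, and $\mathsf C=[R]\times[N]$. For $\Lambda\subseteq\mathsf A\times\mathsf B\times\mathsf C$ we define
$$g(\Lambda)=\max_{\mathbf A,\mathbf B,\mathbf C}\ \dim\operatorname{span}\{\mathbf a_\sigma\circ\mathbf b_j\circ\mathbf c_k:(\sigma,j,k)\in\Lambda\}.$$

The elements $(j,k)$ of $\mathsf B\times\mathsf C$ are called *cells*, with row index $j$ and column index $k$. A set $\{j\}\times\mathsf C$ is a *row*, a set $\mathsf B\times\{k\}$ is a *column*, and both are *lines*. The *box* of term $r$ consists of the $MN$ cells whose two indices belong to that term. The *slice* of $\Lambda$ at $\sigma\in\mathsf A$ is $\mathsf E_\sigma=\{(j,k):(\sigma,j,k)\in\Lambda\}$.

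DEFINITION 3.1. *Consider a sequence $\tau_0,\tau_1,\dots$ of distinct triples in $[L]\times[M]\times[N]$ in which every index of every mode occurs. For $i\in[L]$, let $\alpha(i)=(j,k)$ consist of the other two entries of the first triple with mode-1 index $i$. Define $\beta(j)=(i,k)$ and $\gamma(k)=(i,j)$ likewise. The sequence is a* core list *if $\alpha,\beta,\gamma$ are injective.*

A core list determines a set $\Lambda_0$. Let $\mathsf X$ consist of the $RL$ cells $((r,j),(r,k))$ with $(j,k)$ in the range of $\alpha$. The slice of $\Lambda_0$ at $\sigma=(r,i)$ is the union of

- the set $\mathsf X$ and the box of term $r$,
- the column with index $(r,k)$ for each value $(i,k)$ of $\beta$, and
- the row with index $(r,j)$ for each value $(i,j)$ of $\gamma$.

Let $\mu_\sigma$ and $\nu_\sigma$ be the numbers of these columns and rows. They depend only on $i$, and their sums over $i$ are $M$ and $N$.

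LEMMA 3.2. *The generic rank of the Jacobian of $\Phi_R$ is at least $g(\Lambda_0)$.*

*Proof.* Take $\mathbf A,\mathbf B,\mathbf C$ that attain $g(\Lambda_0)$. Let every core have the entry $t^s$ at position $\tau_s$ and zeros elsewhere. Varying the cores gives all tensors $\mathbf a_{(r,i)}\circ\mathbf b_{(r,j)}\circ\mathbf c_{(r,k)}$.

Next, vary $\mathbf a_{(r,i)}$ in the direction $\mathbf a_\sigma$ and divide by the lowest power of $t$. As $t\to0$, the result tends to $\mathbf a_\sigma\circ\mathbf b_{(r,j)}\circ\mathbf c_{(r,k)}$, where $(j,k)=\alpha(i)$. This accounts for $\mathsf X$. The other two modes give the columns and rows. Since rank cannot increase in a limit, the Jacobian has rank at least $g(\Lambda_0)$ for small $t\neq0$. ∎

Let $x,x'$ be two indices of the same mode. The *compression* $x\leftarrow x'$ replaces $x'$ by $x$ in every triple of $\Lambda$, except when the resulting triple is already in $\Lambda$. In mode 1, it turns $\mathsf E_x$ and $\mathsf E_{x'}$ into their union and their intersection. In modes 2 and 3, it acts on each slice separately and preserves its cardinality.

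LEMMA 3.3. *If $\Lambda'$ is obtained from $\Lambda$ by a compression, then $g(\Lambda)\ge g(\Lambda')$.*

*Proof.* Consider mode 1 and take factor matrices that attain $g(\Lambda')$. Evaluate $\Lambda$ with $\mathbf a_{x'}$ replaced by $\mathbf a_x+t\mathbf a_{x'}$, where $t\ne0$. A cell $(j,k)$ in both slices contributes $\mathbf a_x\circ\mathbf b_j\circ\mathbf c_k$ and $\mathbf a_{x'}\circ\mathbf b_j\circ\mathbf c_k$ to the span. A cell in exactly one of them contributes a tensor that tends to $\mathbf a_x\circ\mathbf b_j\circ\mathbf c_k$. Now let $t\to0$. ∎

The next lemma says that sufficiently many small matrix spaces, placed generically, add the expected dimension to any given space.

LEMMA 3.4. *Let $Z\subseteq\mathbb C^{J\times K}$ and $E_1,\dots,E_m\subseteq\mathbb C^{a\times a}$ be subspaces, and suppose that $e=\sum_i\dim E_i\ge4a(J+K)$. Then for generic $\mathbf U_i\in\mathbb C^{J\times a}$ and $\mathbf V_i\in\mathbb C^{K\times a}$,*
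$$\dim\Big(Z+\sum_i\mathbf U_iE_i\mathbf V_i^T\Big)=\min(JK,\dim Z+e).$$

*Proof.* If the codimension of $Z$ exceeds $e$, enlarge $Z$ until it equals $e$. It then suffices to show that the sum is the whole space when $\dim Z^\perp\le e$. Here orthogonality refers to the form $\operatorname{trace}(\mathbf F^T\mathbf G)$. A matrix $\mathbf F$ is orthogonal to $\mathbf U_iE_i\mathbf V_i^T$ if and only if $\mathbf U_i^T\mathbf F\mathbf V_i\in E_i^\perp$.

(i) *The condition imposed by one space.* Fix $\mathbf F$ of rank $k\ge1$. A rank factorization of $\mathbf F$ shows that the pairs $(\mathbf U_i,\mathbf V_i)$ satisfying this condition have the same codimension $\delta_i(k)$ as
$$\{(\mathbf G,\mathbf H)\in(\mathbb C^{k\times a})^2:\mathbf G^T\mathbf H\in E_i^\perp\}.$$

Let $k\ge2a$. The matrices $\mathbf G$ of rank $s$ have codimension $(k-s)(a-s)\ge a(a-s)$. For such a $\mathbf G$, prescribing $\mathbf G^T\mathbf H$ is a linear system of rank $as$ in $\mathbf H$. Every fiber of $(\mathbf G,\mathbf H)\mapsto\mathbf G^T\mathbf H$ thus has codimension at least $a^2$. Hence $\delta_i(k)\ge\dim E_i$.

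Stacking $z$ solutions gives a solution with $zk$ rows, so $\delta_i(zk)\le z\delta_i(k)$. For $k<2a$ we take $z=\lceil2a/k\rceil$ and obtain $\delta_i(k)\ge k\dim E_i/(4a)$.

(ii) *Dimension count.* The rank-$k$ matrices in $Z^\perp$ form a set of dimension at most $\min(e,k(J+K))$. By (i), this is at most $\sum_i\delta_i(k)$. Consider the set of all $(\mathbf F,(\mathbf U_i,\mathbf V_i)_i)$ such that $\mathbf F\neq\mathbf 0$ is orthogonal to the sum. Its dimension is at most that of the space of all $(\mathbf U_i,\mathbf V_i)_i$. Its nonempty fibers over that space have positive dimension, because $\mathbf F$ can be scaled. The generic fiber is therefore empty. ∎

Finally, we construct core lists. For positive integers $Q_1,Q_2$ with least common multiple $\ell$, the map
$$s\mapsto\big(s\bmod Q_1,\ (s+\lfloor s/\ell\rfloor)\bmod Q_2\big)\tag{3.1}$$
is a bijection from $[Q_1Q_2]$ to $[Q_1]\times[Q_2]$. Indeed, the difference of the two entries modulo $\gcd(Q_1,Q_2)$ determines $\lfloor s/\ell\rfloor$, after which the entries determine $s$ modulo $\ell$.

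LEMMA 3.5. *There is a core list of length $P=\max(L,M,N)$ in which any two triples differ in at least two entries, the index $x$ of each mode first occurs in $\tau_x$, and the mode-1 index of $\tau_s$ is $s\bmod L$.*

*Proof.* In a mode of size $P$, give $\tau_s$ the index $s$. Let $Q_1,Q_2$ be the other two sizes, with $Q_2$ not belonging to mode 1, and use (3.1) in those modes. Since $P\le Q_1Q_2$, all the properties follow. ∎

## 4. The rank of the Jacobian.

In this section we prove Theorem 2.1. We distribute the slices of $\Lambda_0$ over $I$ windows (subsection 4.2) and turn the windows into $I$ matrix problems (subsection 4.3). We then equalize the sizes of these problems (subsection 4.4) and compute their ranks (subsection 4.5).

### 4.1. Preliminaries.

The range of the Jacobian is a sum of $R$ spaces, one for each term, of dimension at most $d$. It therefore suffices to treat $R=\lfloor IJK/d\rfloor$ and $R=\lceil IJK/d\rceil$. We order the modes so that
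$$IL\ge JM\ge KN.$$
Then $M,N\le\kappa L$ and $N\le\kappa M$.

The constants in $O(\cdot)$, $\Omega(\cdot)$, and $\Theta(\cdot)$ depend only on $\kappa$, and $\varepsilon$ is taken sufficiently small in terms of them. Note that $n\ge1/\varepsilon$. Put
$$\Delta=MN+n,\qquad u=\frac{RL}I,\qquad\bar\mu=\frac{RM}I,\qquad\bar\nu=\frac{RN}I.$$
From
$$LMN+(1-\varepsilon)(IL+JM+KN)\le d\le LMN+3IL\tag{4.1}$$
we get $d=\Theta(L\Delta)$ and $u=\Theta(n^2/\Delta)$. Hence
$$\Delta=O(\varepsilon n^2),\quad u=\Omega(1/\varepsilon),\quad u=O(n),\quad u\le\varepsilon R,\quad Rd/I=JK+O(\Delta).\tag{4.2}$$
Since $\Delta\le2n\min(M,N)$, both $\bar\mu$ and $\bar\nu$ are $\Omega(1/\varepsilon)$. In particular, $|\mathsf B|\ge J$ and $|\mathsf C|\ge K$. Further, $\bar\mu\le K(JM/d)+1$ and $\bar\nu\le J(KN/d)+1$, so (4.1) yields
$$\bar\mu\le0.51K,\qquad\bar\nu\le0.34J,\qquad\bar\mu J+\bar\nu K\le0.67JK.\tag{4.3}$$

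We distinguish three cases:

- Case 1: $MN\ge\sqrt\varepsilon\,n$.
- Case 2: $MN<\sqrt\varepsilon\,n$ and $N>M/(10\kappa)$.
- Case 3: $MN<\sqrt\varepsilon\,n$ and $N\le M/(10\kappa)$.

In Case 1 we have $LMN\ge\sqrt\varepsilon JM/\kappa$, and in Case 2 we have $KN\ge JM/(10\kappa^2)$. By (4.1),
$$2\bar\mu\le K-\Omega(\sqrt\varepsilon\,n)\quad\text{in Cases 1 and 2}.\tag{4.4}$$

We now choose the core list. It will always satisfy $\mu_\sigma\le\lceil M/L\rceil\le\kappa+1$ and $\nu_\sigma\le\lceil N/L\rceil\le\kappa+1$.

In Case 1, put $M'=\lceil M/2\rceil$ and $N'=\lceil N/2\rceil$. We have $M,N\ge\varepsilon^{-1/2}$ and $L\le\sqrt\varepsilon MN$, so Lemma 3.5 applies to $(L,M',N')$. To its list we append, for each $j\ge M'$, a triple $(j\bmod L,j,k)$ with $k<N'$. Since $N'\ge\kappa+1$, we can choose $k$ so that $\beta$ remains injective. We treat each $k\ge N'$ in the same way. The indices $j\ge M'$ and $k\ge N'$ of each term are called *passive*. They occur neither in $\mathsf X$ nor as indices of lines.

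In Cases 2 and 3 we use the list of Lemma 3.5. If $L>\max(M,N)$, then the slices with $i=0$ have $\mu_\sigma=\nu_\sigma=1$, and we also want slices with $\mu_\sigma+\nu_\sigma=1$. These exist if $M\ne N$. If $M=N$, then $M\ge2$, and taking $Q_2$ in mode 2 gives $\tau_M=(M,1,0)$. We move this triple to the second place in the list. The slices with $i=1$ then have $(\mu_\sigma,\nu_\sigma)=(0,1)$.

### 4.2. Windows.

The *weight* of a slice is
$$w_\sigma=MN-L+\mu_\sigma(J-M)+\nu_\sigma(K-N)=O(\Delta).$$
The weights of one term add up to $d-IL$. Counting cells in $\Lambda_0$ gives
$$|\mathsf E_\sigma|-|\mathsf X|=w_\sigma+\mu_\sigma(|\mathsf B|-J)+\nu_\sigma(|\mathsf C|-K).\tag{4.5}$$
For a set $\mathsf S$ of slices, $w(\mathsf S)$, $\mu(\mathsf S)$, and $\nu(\mathsf S)$ denote sums over $\mathsf S$.

Divide $[L]$ into $O(1)$ classes according to the value of $(\mu_\sigma,\nu_\sigma)$, with $i=0$ in a class of its own. Place the members of each class at equally spaced points of a circle, all $L$ points being distinct. Let $\omega(0),\dots,\omega(L-1)$ be the resulting cyclic order. An arc of $z$ turns contains $z\ell'+O(1)$ members of a class of size $\ell'$. Hence any $x$ consecutive members of the periodic sequence $\omega$ include $x\ell'/L+O(1)$ members of that class.

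We arrange the $RL$ slices cyclically, putting at position $s\in[RL]$ the slice
$$\Big(s\bmod R,\ \omega\big((s+\lfloor s/\ell\rfloor)\bmod L\big)\Big),\qquad\ell=\operatorname{lcm}(R,L).$$
By (3.1), every slice occurs once. An interval of positions consists of complete runs of length $\ell$, in which all $i$ occur equally often, and at most two partial runs. Therefore
$$\text{any $x$ consecutive positions contain $x\ell'/L+O(1)$ slices of a class of size $\ell'$.}\tag{4.6}$$

For $p\in[I]$, the *window* $\mathsf W_p$ consists of the slices at positions $pu\le s<(p+1)u$. Window numbers are read modulo $I$. The slices in four consecutive windows belong to distinct terms, and these terms form a cyclic interval of length at most $5\varepsilon R$. By (4.6),
$$\mu(\mathsf W_p)=\bar\mu+O(1),\qquad\nu(\mathsf W_p)=\bar\nu+O(1),\tag{4.7}$$
$$\sum_{q=0}^p\big(RL+w(\mathsf W_q)\big)=(p+1)\frac{Rd}I+O(\Delta).\tag{4.8}$$

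The first three intervals of $\lfloor u/10\rfloor$ positions in a window are its *segments*. In Cases 1 and 2 we put $\mathsf S_p=\mathsf W_p$. In Case 3, $\mathsf S_p$ consists of the first $\lfloor u/2\rfloor$ slices of $\mathsf W_p$ together with all its slices that have a row.

A *crossing* of $\mathsf S\subseteq\mathsf W_p$ is a cell where a row of one slice of $\mathsf S$ meets a column of another. The number of crossings is
$$\chi(\mathsf S)=\mu(\mathsf S)\nu(\mathsf S)-\sum_{\sigma\in\mathsf S}\mu_\sigma\nu_\sigma.$$
When compressions move a line, we keep attributing it to the slice it came from.

### 4.3. Reduction to matrix problems.

In subsection 4.4 we will apply some preliminary compressions to $\Lambda_0$ and partition the terms into *clusters* of at most three. A cell is *internal* if both its indices belong to one cluster. A cluster *meets* a window if one of its terms has a slice there. The following properties will hold.

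- **(P1)** All slices contain a common set $\mathsf X$ of $RL$ internal cells, at most $3L$ per cluster. The sum of $|\mathsf E_\sigma|$ over each window is the same as in $\Lambda_0$.
- **(P2)** The union of the slices of $\mathsf W_p$ consists of $\mathsf X$, $\nu(\mathsf W_p)$ distinct rows, $\mu(\mathsf W_p)$ distinct columns, and $O(MN)$ internal cells of each cluster that meets $\mathsf W_p$.
- **(P3)** A cell outside $\mathsf X$ lies in at most two slices of $\mathsf W_p$. Those that lie in two, called *double cells*, are the $\chi(\mathsf W_p)$ crossings and possibly some *extra cells*. Extra cells are internal, and the indices of every double cell belong to clusters that meet $\mathsf W_p$.
- **(P4)** Among four consecutive windows, no two share a line, and a double cell of one lies in no slice of the other three.

The set $\Lambda_0$ itself has these properties, with clusters of size one and no extra cells, because nearby slices belong to distinct terms.

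We will also choose disjoint sets of slices, called *groups*, inside the segments of each window. Each double cell of $\mathsf W_p$ is then *sent*

- to $p+2$ if its two slices are in the same group,
- otherwise to $p+1$ if its two slices are in $\mathsf S_p$,
- otherwise to $p-1$.

Let $\Pi_p$ be the union of the slices of $\mathsf W_p$ and the cells sent to $p$. Let $g_p$ be the generic dimension of $\operatorname{span}\{\mathbf b_j\mathbf c_k^T:(j,k)\in\Pi_p\}$.

LEMMA 4.1. *We have $g(\Lambda_0)\ge\sum_pg_p$.*

*Proof.* To *merge* a set of slices, compress one of them successively with each of the others. It becomes their union. The leftover slices consist of $\mathsf X$ and, between them, the cells that were covered twice.

In $\mathsf W_p$, first merge each group. Then merge the resulting unions with the rest of $\mathsf S_p$, and finally merge the result with the rest of $\mathsf W_p$. Let $\mathbf a_\sigma$ be the $p$th unit vector for the final union. For the leftovers of the three rounds, use the unit vectors numbered $p+2$, $p+1$, and $p-1$, respectively. For generic $\mathbf B,\mathbf C$, the resulting span is a direct sum of spaces of dimensions $g_p$. Now apply Lemma 3.3. ∎

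We define the *size* of the $p$th problem by
$$e_p=RL+w(\mathsf W_p)-\#\{\text{double cells of }\mathsf W_p\}+\#\{\text{cells sent to }p\}.$$
Then $\sum_pe_p=Rd$. Put $J'=J-\nu(\mathsf W_p)$ and $K'=K-\mu(\mathsf W_p)$, and let $\Gamma_p$ consist of the cells of $\Pi_p$ that are not on a line of $\mathsf W_p$.

By (P4), the cells sent to $p$ are distinct and lie in no slice of $\mathsf W_p$. Together with (4.5), (P1), and (P3), this gives
$$|\Pi_p|=e_p+\mu(\mathsf W_p)(|\mathsf B|-J)+\nu(\mathsf W_p)(|\mathsf C|-K).$$
Subtracting the cells on the lines, we obtain
$$e_p=JK-J'K'+|\Gamma_p|.\tag{4.9}$$

### 4.4. Equalizing the sizes.

Let $e_p^0$ be the sizes when there are no groups and no extra cells. Window $p$ then sends $x_p=\chi(\mathsf S_p)$ cells to $p+1$ and $y_p=\chi(\mathsf W_p)-x_p$ cells to $p-1$. By (4.6), $\mu(\mathsf S_p)$ and $\nu(\mathsf S_p)$ vary by $O(1)$ with $p$. Hence
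$$x_p=\bar x+O(n),\qquad y_p=\bar y+O(n),\qquad\bar x+\bar y=\bar\mu\bar\nu,\tag{4.10}$$
where $\bar x,\bar y$ do not depend on $p$. With $f_p=x_p-y_{p+1}$ we have $e_p^0=RL+w(\mathsf W_p)-f_p+f_{p-1}$. By (4.8) and (4.10), it follows that
$$\sum_{q=0}^pe_q^0=(p+1)Rd/I+O(\Delta).$$

Our target is
$$e_p^*=\lfloor(p+1)Rd/I\rfloor-\lfloor pRd/I\rfloor.$$
Let $t_p$ be $\sum_{q=0}^p(e_q^0-e_q^*)$ minus the minimum of these partial sums. Then
$$0\le t_p=O(\Delta),\qquad e_p^*=e_p^0-t_p+t_{p-1}.\tag{4.11}$$
So we have to move $t_p$ further cells from problem $p$ to problem $p+1$. One such move is made by an extra cell of $\mathsf W_p$ that is sent to $p+1$. It is also made by a crossing inside a group of $\mathsf W_{p-1}$.

LEMMA 4.2. *The compressions, clusters, and groups can be chosen so that* (P1)–(P4) *hold, every extra cell of $\mathsf W_p$ is sent to $p+1$, and*
$$\#\{\text{extra cells of }\mathsf W_p\}+\#\{\text{crossings inside groups of }\mathsf W_{p-1}\}=t_p$$
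*for all $p$. In particular, $e_p=e_p^*$. In Case 1, each cluster consists of one term or two consecutive terms.*

*Proof in Case 1.* We use no groups. The clusters are the couples $\{2z,2z+1\}$, and one single term if $R$ is odd. Put $N_z=\lfloor N/2\rfloor$ for even $z$ and $N_z=1$ for odd $z$. We say that a window *contains* a couple if it contains a slice of both terms.

Each window contains $\Omega(1/\varepsilon)$ couples of each parity, while $t_p=O(MN/\sqrt\varepsilon)$. We can therefore write
$$t_p=\sum_zm_{z,p}N_z,\qquad0\le m_{z,p}\le\lfloor M/2\rfloor,$$
where the sum is over the couples contained in $\mathsf W_p$. Indeed, $O(\varepsilon^{-1/2})$ even couples leave a remainder below $N/2\le\kappa M/2$, which $O(1)$ odd couples absorb.

For each couple we proceed as follows. First apply $(2z,k)\leftarrow(2z+1,k)$ in mode 3 for $N_z$ passive indices $k$. Then visit the windows that contain the couple, in order of increasing $m_{z,p}$. At window $p$, apply $(2z,j)\leftarrow(2z+1,j)$ in mode 2 for new passive indices $j$, until $m_{z,p}$ of them have been used in total. Then compress the two slices of the couple in $\mathsf W_p$.

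Since the indices are passive, the compressions in modes 2 and 3 do not affect $\mathsf X$, the lines, or the slices of other clusters. They only move internal cells to internal cells. In a slice of term $2z+1$ that has not yet been compressed in mode 1, they rename an index of the box. In such a slice of term $2z$, they change nothing.

When the two slices in $\mathsf W_p$ are compressed, their intersection therefore consists of $\mathsf X$, their mutual crossings, and $m_{z,p}N_z$ cells with passive indices of term $2z$. Later compressions do not move any of these cells. This creates exactly $t_p$ extra cells in $\mathsf W_p$, and (P1)–(P3) follow.

Both indices of a double cell of $\mathsf W_p$ belong to terms occurring in $\mathsf W_p$. If the cell is internal, then its couple is contained in $\mathsf W_p$ and meets no nearby window. This gives (P4).

*Proof in Cases 2 and 3.* Now $u=\Theta(n)$, $R=\Omega(n/\varepsilon)$, and $t_p=O(n)$. By (4.6), a segment contains $\xi=\Theta(nN/L)$ slices with a row and $\eta=\Theta(nM/L)$ slices with a column. It also contains $\Omega(1/\varepsilon)$ slices of every class.

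(i) *Groups with a prescribed number of crossings.* Let $2\le b\le\xi$. In one segment, divide the slices with a row into groups of $b$, leaving out fewer than $b$. Add to the first group all slices that have a column but no row. Each slice with a column that is used crosses the rows of at least $b-1$ other slices in its group. The groups thus have at least $(b-1)(\eta-b)$ crossings.

Build these groups one slice at a time, starting with the slices that have a row. Each step adds $O(b)$ crossings. By stopping at the right moment, we can approximate any number between $0$ and $(b-1)(\eta-b)$ from below, with error $O(b)$.

(ii) *Reduction to a bounded remainder.* Use (i) in the first segment of $\mathsf W_{p-1}$, with $b=\lceil cL/M\rceil$. Here $c=c(\kappa)$ is so large that $b\ge2$ and $(b-1)\eta/2\ge t_p$. We have
$$L/M\le N\le\kappa\min(M,N)\le\kappa\varepsilon n\min(M,N)/L,$$
so $b=O(\varepsilon\min(\xi,\eta))$. Hence (i) applies to $t_p$ and leaves a remainder $O(\varepsilon\eta)$. Using (i) again in the second segment, with $b=2$, leaves a remainder $O(1)$.

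(iii) *The last units, if $L>\max(M,N)$.* For each missing unit, form a group of two slices in the third segment of $\mathsf W_{p-1}$. Take one with $\mu_\sigma=\nu_\sigma=1$ and one with $\mu_\sigma+\nu_\sigma=1$. Such a group has exactly one crossing. No preliminary compressions are needed.

(iv) *The last units, if $L\le\max(M,N)$.* Suppose that $M$ is the largest of $L,M,N$. Otherwise $N$ is, and we exchange modes 2 and 3 in this step. The index $j=0$ occurs only in $\tau_0=(0,0,0)$. Thus the row index $(r,0)$ occurs in exactly one cell of $\mathsf X$, and only the slice $(r,0)$ has a row with this index.

For each missing unit, choose slices $\sigma_1=(r_1,0)$ and $\sigma_2=(r_2,0)$ in the third segment of $\mathsf W_p$. When this has been done for all $p$, choose for each pair a term $r_3$ at cyclic distance at least $R/4$ from $r_1$ and $r_2$. Only $O(n)$ terms are needed in total, and $R=\Omega(n/\varepsilon)$, so all chosen terms can be taken distinct. The sets $\{r_1,r_2,r_3\}$ are clusters, and the remaining clusters are single terms.

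Put $\sigma_3=(r_3,0)$, and let $j_h\in\mathsf B$ and $k_h\in\mathsf C$ denote the indices $(r_h,0)$. Apply $j_1\leftarrow j_3$ and then $j_2\leftarrow j_3$. In the first compression, a cell $(j_3,k)$ stays in place in only three situations:

- it lies on a column of its slice;
- the slice is $\sigma_1$ and $k=k_3$;
- the slice is $\sigma_3$ and $k=k_1$.

The second compression moves exactly the last two cells. The net effect is that $j_3$ is renamed $j_1$ in $\mathsf X$, in the box of term $r_3$, and in the row of $\sigma_3$. In addition, $\sigma_1$ gains the cell $(j_2,k_3)$ and $\sigma_3$ gains the cell $(j_2,k_1)$.

Term $r_3$ never occurs in four consecutive windows together with $r_1$ or $r_2$. Within four consecutive windows, the boxes and lines of different slices therefore still use disjoint sets of indices. Moreover, $\sigma_3$ shares its new cell with no other slice there. The slice $\sigma_1$ shares its new cell only with $\sigma_2$, on whose row it lies. Hence (P1)–(P4) hold, and the cluster creates exactly one extra cell, in $\mathsf W_p$. Since $\sigma_1$ and $\sigma_2$ lie in $\mathsf S_p$ and in no group, this cell is sent to $p+1$. ∎

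### 4.5. The rank of the matrix problems.

LEMMA 4.3. *With the choices of Lemma* 4.2*, we have $g_p\ge\min(JK,e_p)$ for every $p$.*

*Proof.* Assign distinct unit vectors to the indices of the rows of $\mathsf W_p$, and likewise to those of its columns. When the other vectors are generic, $\mathbf B$ and $\mathbf C$ have full row rank, and the lines span a space of dimension $JK-J'K'$. Modulo this space, the cells of $\Gamma_p$ give matrices $\mathbf b'_j\mathbf c_k'^T$ with freely chosen $\mathbf b'_j\in\mathbb C^{J'}$ and $\mathbf c'_k\in\mathbb C^{K'}$. By (4.9), it suffices to make them span a space of dimension $\min(J'K',|\Gamma_p|)$. By (4.3) and (4.7), $J'\ge0.65J$ and $K'\ge0.48K$.

Call a cluster *bound* if it meets $\mathsf W_{p-2}$, $\mathsf W_{p-1}$, or $\mathsf W_{p+1}$, and *free* otherwise. Let $\Gamma^{\rm f}$ consist of the cells of $\Gamma_p$ that are internal to free clusters, and put $\Gamma^{\rm b}=\Gamma_p\setminus\Gamma^{\rm f}$. By (P2) and (P3), all indices in $\Gamma^{\rm b}$ belong to bound clusters.

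(i) *The number of free cells.* By (4.10) and (4.11), the number of crossings sent to $p$ is at most
$$x_{p-1}+y_{p+1}+t_{p-1}=\bar\mu\bar\nu+O(\Delta).$$
The other cells of $\Gamma^{\rm b}$ are internal. They comprise $O(uL)$ cells of $\mathsf X$, at most $t_{p-1}$ extra cells, and $O(MN)$ cells for each bound cluster that meets $\mathsf W_p$. In Case 1 there are at most two such clusters. In Cases 2 and 3 there are $O(n)$, but then $MN<\sqrt\varepsilon\,n$. In all cases, these other cells number $O(\sqrt\varepsilon\,n^2)$.

Since $e_p=JK+O(\Delta)$, equations (4.9), (4.7), and (4.3) give
$$|\Gamma^{\rm f}|\ge JK-\bar\mu J-\bar\nu K-O(\sqrt\varepsilon\,n^2)\ge0.3JK.\tag{4.12}$$

(ii) *Independence of the bound cells.* Call a row index *heavy* if it occurs in a crossing sent to $p$. By (P4), all such crossings with a given row index come from one window. We claim that there are at most $0.45J$ heavy indices, and that each occurs in at most $K'$ cells of $\Gamma^{\rm b}$. Note that any row index occurs in at most $3N$ internal cells.

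In Cases 1 and 2, the crossings come from $\mathsf W_{p-1}$ and from the segments of $\mathsf W_{p-2}$. There are thus at most $1.3\bar\nu+O(1)\le0.45J$ heavy indices. Each occurs in at most $\bar\mu+O(\varepsilon n)$ cells, which is at most $K'$ by (4.4).

In Case 3 we have $KN\le JM/10$, so $\bar\nu\le0.06J$. There are at most $3\bar\nu+O(1)\le0.45J$ heavy indices. Further, $\bar\nu\le\bar\mu/(10\kappa)$, so for every $q$,
$$\mu(\mathsf S_q)\le\tfrac12\bar\mu+(\kappa+1)\bar\nu+O(1)\le0.7\bar\mu+O(1),\qquad\mu(\mathsf W_q\setminus\mathsf S_q)\le\tfrac12\bar\mu+O(1).$$
The crossings that $\mathsf W_q$ sends to $p$ use columns of only one of these two sets. A heavy index therefore occurs in at most $0.7\bar\mu+O(\varepsilon n)\le K'$ cells. This proves the claim.

Give each heavy index its own unit vector in $\mathbb C^{J'}$. The remaining row indices of $\Gamma^{\rm b}$ occur only in internal cells, each in at most $3N\le K'/2$ of them. Number these indices within each cluster, using at most $3M$ numbers. Indices with the same number belong to different clusters, so their cells have distinct column indices.

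For each number, pack its indices greedily into bins of at most $K'$ cells. Every bin but the last holds at least $K'/2$ cells. By (i), the total number of bins is at most
$$3M+O(\sqrt\varepsilon\,n^2)/K'\le0.2J.$$
We can thus give each bin a unit vector that has not yet been used.

Each unit vector is now paired with at most $K'$ column indices, all distinct. For generic $\mathbf c'_k$, the matrices of $\Gamma^{\rm b}$ are therefore linearly independent. Let $Z$ be their span.

(iii) *Completion by the free cells.* The vectors of the free clusters have not been chosen yet. The cells of $\Gamma^{\rm f}$ in one cluster define a coordinate subspace of $\mathbb C^{a\times a}$, with $a=3\max(M,N)\le3\varepsilon n$. By (4.12), the dimensions of these subspaces add up to at least $4a(J'+K')$. Lemma 3.4 gives a span of dimension $\min(J'K',|\Gamma^{\rm b}|+|\Gamma^{\rm f}|)$. ∎

*Proof of Theorem 2.1.* Each $e_p^*$ equals $\lfloor Rd/I\rfloor$ or $\lceil Rd/I\rceil$. Since $JK$ is an integer, either all $e_p^*\le JK$ or all $e_p^*\ge JK$. By Lemmas 3.2 and 4.1–4.3, the generic rank of the Jacobian is at least
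$$\sum_p\min(JK,e_p^*)=\min(IJK,Rd).$$
The opposite inequality was noted in subsection 4.1. ∎

## 5. Existence and uniqueness.

### 5.1. Existence.

*Proof of Theorem 2.2.* If $Rd<IJK$, then the image of $\Phi_R$ lies in a proper algebraic subset, whose real points have measure zero.

Let $Rd\ge IJK$. The rank conditions of Definition 1.1 hold generically, and by Theorem 2.1 so does surjectivity of the Jacobian. Over $\mathbb C$, the image of the parameters with both properties is constructible and contains a Euclidean open set. It therefore contains a nonempty Zariski open set. Generic real parameters also have both properties. At such a point $\Phi_R$ is a real submersion, so its real image has nonempty interior. ∎

*Remark 2.* Under (2.1), *every* real or complex tensor is a sum of $2R_{\rm gen}$ tensors with mode ranks at most $L,M,N$. This follows by the argument of [3]: every tensor is a multiple of a difference of two points of the open set just found.

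### 5.2. Uniqueness.

Let $V\subset\mathbb C^{I\times J\times K}$ be the set of tensors with mode ranks at most $L,M,N$. It is an irreducible cone that spans the whole space, and under (2.1) it has dimension $d$. Its *Gauss map* sends a smooth point, taken up to scaling, to the tangent space at that point. We use the following result, stated for cones.

THEOREM 5.1 (Massarenti and Mella [13, Theorem 1.5]). *Let $V\subset\mathbb C^S$ be an irreducible cone of dimension $d$ that spans $\mathbb C^S$ and has a generically finite Gauss map. Suppose that $(R+1)d\le S$ and that the sums of $R+1$ points of $V$ form a set of dimension $(R+1)d$. Then a generic sum of $R$ points of $V$ determines its summands up to order.*

In [13] the conclusion is phrased as uniqueness of the space spanned by the summands. By the trisecant lemma [6], this space meets $V$ only in the multiples of the summands, which gives the form above.

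LEMMA 5.2. *If $L<I$, $M<J$, $N<K$, and $(L,M,N)\ne(2,2,2)$, then the Gauss map of $V$ is generically injective.*

*Proof.* (i) *Reduction to the core.* Let $\mathcal T=\mathcal D\bullet_1\mathbf A\bullet_2\mathbf B\bullet_3\mathbf C$ be a generic point of $V$. Its tangent space $Y$ is obtained by varying $\mathcal D,\mathbf A,\mathbf B,\mathbf C$. Let $S_1\subseteq\mathbb C^{J\times K}$ be the span of the mode-1 matrix slices of $\mathcal T$. Varying $\mathbf A$ gives $\mathbb C^I\otimes S_1$. The other variations give tensors whose mode-1 vectors lie in the column space of $\mathbf A$. Contraction with a nonzero vector that annihilates this column space shows that
$$S_1=\{\mathbf Z:\ \mathbf x\circ\mathbf Z\in Y\text{ for all }\mathbf x\in\mathbb C^I\}.$$
So $Y$ determines the span of the matrix slices in mode 1, and likewise in the other modes. Any generic point with the same tangent space then has the same factor spaces, and a core of the form
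$$\mathcal D\bullet_1\mathbf F=\mathcal D\bullet_2\mathbf G=\mathcal D\bullet_3\mathbf H.\tag{5.1}$$

We must show that, for generic $\mathcal D$, the linear system (5.1) in $(\mathbf F,\mathbf G,\mathbf H)$ has only scalar solutions. By semicontinuity, one rank-$(L,M,N)$ core with this property suffices. For such a core it is enough to show that $\mathbf H$ is scalar.

(ii) *Choice of a core.* By symmetry, assume $L\ge M\ge N$. If $N=1$, there is nothing to prove.

If $L>N$, take the $L$ matrix slices to be $\mathbf b_i\mathbf c_i^T$ with generic vectors. They are independent because $L\le MN$, so the core is rank-$(L,M,N)$. Equation (5.1) gives $(\mathbf G\mathbf b_i)\mathbf c_i^T=\mathbf b_i(\mathbf H\mathbf c_i)^T$. Thus $\mathbf H$ has $N+1$ eigenvectors in general position, and it is scalar.

If $L=M=N\ge3$, take independent slices that include the identity, a diagonal matrix with distinct entries, and the all-ones matrix. Then $\mathbf G=\mathbf H^T$ commutes with the last two, so it is scalar. Only the shape $(2,2,2)$ is not covered. ∎

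*Proof of Theorem 2.3.* If $(R+1)d\le IJK$, then Theorem 2.1, applied with $R+1$ terms, and Lemma 5.2 give the hypotheses of Theorem 5.1. This proves essential uniqueness outside a proper algebraic subset of the complex parameters. Generic real parameters also avoid that subset.

If $Rd>IJK$, then by Theorem 2.1 the addition map on $R$-tuples of terms is a submersion at generic points, over $\mathbb R$ as well as over $\mathbb C$. Its fibers through these points have dimension $Rd-IJK>0$. ∎

## 6. Discussion and future research.

Under condition (2.1), the single number $IJK/d$ governs the decomposition in rank-$(L,M,N)$ terms. A generic complex tensor has a decomposition exactly when $R\ge IJK/d$. Except for the shape $(2,2,2)$, a generic decomposition is unique when $R\le IJK/d-1$. In this range, the result answers the existence question of [7, section 7] over $\mathbb C$, and its positive-probability version over $\mathbb R$.

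Several questions remain open. We have not made $\varepsilon(\kappa)$ explicit, so the theorems do not decide a given small format. By Example 2, it cannot be as large as $0.7$. Formats with one very long mode and terms of different sizes are not covered. For uniqueness, the value $R=\lfloor IJK/d\rfloor$ is undecided. Over $\mathbb R$, the number of terms that suffices with probability one lies between $R_{\rm gen}$ and $2R_{\rm gen}$, and we have not determined it. Finally, the proofs give no algorithm for computing the decomposition near the threshold.
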